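# Restricted isometry constants where ℓ¹ recovery can fail on a whole basis: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Davies and Gribonval showed that $\ell^1$ minimisation can miss an $m$-sparse vector when the restricted isometry constant (RIC) $\delta_{2m}$ is arbitrarily close to $1/\sqrt2$. Cai and Zhang proved that nothing is missed below this value. We determine the RIC at which failure can spread from exceptional vectors to all vectors built from $m$ atoms of a large set. It is
$$\delta_\star=(7+4\sqrt2)/17\approx0.7445 .$$

For every $m$ we construct real dictionaries that contain an orthogonal basis, have $\delta_{2m}\le\delta_\star+\epsilon$, and for which no $\ell^1$ minimiser uses $m$ or more atoms of that basis. Conversely, suppose that $\delta_{2m}\le\delta<\delta_\star$ and fix any set of at least $Cm$ atoms. A vector with uniformly random signs on $m$ uniformly chosen atoms of this set is recovered from noiseless data with probability at least $1-2e^{-cm}$, where $C$ and $c$ depend only on $\delta$. No assumption is made on coherence, spectral norm or redundancy. We also show that failure occurs at exactly $\delta_{2m}=1/\sqrt2$, for every $m$ and on many supports at once.

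**Key-words:** sparse representation, overcomplete dictionary, compressed sensing, restricted isometry property, random signs, average case analysis.

## 1 Introduction and state of the art

This paper asks how many sparse solutions of an underdetermined system $\mathbf x=\Phi\mathbf y$ can be missed by $\ell^1$ minimisation when only the RIC of the dictionary $\Phi$ is known. The sharp results available concern the first failure: they locate the RIC at which a single sparse vector can be lost. They do not say whether such a vector must be an exception.

We approach the question from both sides:

- we build dictionaries of moderate RIC in which recovery fails for every choice of $m$ atoms of a basis and every choice of non-zero coefficients;
- we prove that, for any smaller RIC, failing choices are exponentially rare within every sufficiently large set of atoms.

### 1.1 Notations

The columns $\varphi_j$ of $\Phi\in\mathbb R^{M\times N}$ are called atoms, and $\mathcal N(\Phi)$ is its null space. For an index set $T$, $\Phi_T$ and $\mathbf y_T$ denote restrictions to $T$. An unmarked norm is Euclidean. The RIC $\delta_k$ is the least $\delta$ such that
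$$(1-\delta)\|\mathbf y\|^2\le\|\Phi\mathbf y\|^2\le(1+\delta)\|\mathbf y\|^2$$
for all $\mathbf y$ with at most $k$ non-zero entries. We say that $\mathbf y^\star$ is *recovered* if it is the unique solution of
$$\min_{\mathbf y}\|\mathbf y\|_1\quad\text{s.t.}\quad\Phi\mathbf y=\Phi\mathbf y^\star.\tag{1}$$

A *pattern* is a vector $\mathbf s$ with entries in $\{0,\pm1\}$ whose support $T$ has exactly $m$ elements. If $\operatorname{sign}(\mathbf y^\star)=\mathbf s$, then
$$\|\mathbf y^\star-\mathbf z\|_1\ge\|\mathbf y^\star\|_1-\langle\mathbf s,\mathbf z\rangle+\|\mathbf z_{T^c}\|_1,$$
with equality for small $\mathbf z$. This gives the classical fact (see [7]) that recovery depends only on the pattern. Precisely, $\mathbf y^\star$ is not recovered if and only if
$$\langle\mathbf s,\mathbf z\rangle\ge\|\mathbf z_{T^c}\|_1\quad\text{for some non-zero }\mathbf z\in\mathcal N(\Phi).\tag{2}$$
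In that case we say that $\mathbf s$ *fails*.

### 1.2 Known conditions for uniform and typical recovery

The uniform theory is summarised by two results.

1. For every $\epsilon>0$ there are an integer $m$ and a dictionary with $\delta_{2m}\le1/\sqrt2+\epsilon$ for which some pattern fails. This is Theorem 1 of Davies and Gribonval [5], our starting point.
2. If $\delta_{2m}<1/\sqrt2$, every $m$-sparse vector is recovered. This is Theorem 1.1 of Cai and Zhang [3] at order $2m$.

Sharp uniform bounds are also known at other orders [3, 13], for $\ell^p$ minimisation at order $2m$ [14], and for the LASSO [15]. The matching counterexamples all assert the existence of a failing vector.

Recovery of *most* patterns has been studied under different hypotheses. Tropp [12] and Candès and Plan [4] use the coherence and the spectral norm. Kuppinger, Durisi and Bölcskei [9] need randomness in only part of the dictionary. Barg, Mazumdar and Wang [2] use the maximal and mean square coherence. These guarantees involve factors of $\log N$. In the proportional regime, the recent preprint [1] obtains the Gaussian phase transition from an $\ell^4$ bound on the centred row space projection. We know of no earlier result that derives typical $\ell^1$ recovery from $\delta_{2m}$ alone beyond $1/\sqrt2$.

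### 1.3 Contributions

Our first result replaces "some vector" in [5, Theorem 1] by "every vector in a basis", at the price of raising the constant from $0.7071$ to $\delta_\star\approx0.7445$.

**Theorem 1.** *Let $m\ge1$ and $\epsilon>0$. For all sufficiently large $M$ there are an integer $N$ and a dictionary $\Phi\in\mathbb R^{M\times N}$ with $\delta_{2m}\le\delta_\star+\epsilon$ such that:*

- *the first $M$ atoms are a common multiple of the canonical basis;*
- *no solution of (1), for any $\mathbf y^\star$, has $m$ or more non-zero entries among the first $M$.*

*In particular, every pattern supported in the basis fails.*

The main work of the paper is to show that this price cannot be reduced for large $m$.

**Theorem 2.** *For every $\delta<\delta_\star$ there are constants $C,c>0$, depending only on $\delta$, with the following property. Let $\Phi$ be a real dictionary with $\delta_{2m}\le\delta$, and let $\Omega$ be any set of at least $Cm$ indices. Then the proportion of failing patterns among those supported in $\Omega$ is at most $2e^{-cm}$.*

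The minimisation (1) runs over all $N$ coefficients and does not know $\Omega$. The number $N$ may be arbitrarily large. By Theorem 1, the conclusion of Theorem 2 is false for every $\delta>\delta_\star$.

Our construction also strengthens [5, Theorem 1] at its own constant. It removes $\epsilon$, applies to every $m$, and makes many patterns fail together.

**Theorem 3.** *For every $m\ge1$ and every prime $q\ge m$, there is a dictionary with $\delta_{2m}=1/\sqrt2$ and a set of $qm$ orthogonal atoms that carries at least $q^{m/7}$ failing patterns with distinct supports.*

Section 2 contains the constructions. Section 3 treats random signs on a fixed support satisfying an isolation condition (Theorem 4). Section 4 shows that the RIC forces random supports to satisfy this condition, and proves Theorem 2. We end with a discussion. Two elementary lemmas are left to the Appendix.

## 2 Dictionaries with small $\delta_{2m}$ where many patterns fail

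The extremal dictionaries of [5] have a single null direction, which is flat on the support and flat on its complement. We keep this shape but create one such null vector for each pattern in a prescribed family.

Let $\mathcal S$ be a family of patterns in $\mathbb R^n$, let $L\ge1$ be an integer, and let $\lambda>0$. Denote by $\mathbf e_i$ ($i\le n$) and $\mathbf f_{\mathbf s,l}$ ($\mathbf s\in\mathcal S$, $l\le L$) the canonical basis of $\mathbb R^n\oplus\mathbb R^{|\mathcal S|L}$. Let $\Psi$ be the dictionary whose atoms are the $\mathbf e_i$ together with
$$\psi_{\mathbf s,l}=\frac{\mathbf s}{m}+\sqrt\lambda\Big(\mathbf f_{\mathbf s,l}-\frac1L\sum_{l'=1}^L\mathbf f_{\mathbf s,l'}\Big).$$
Then
$$\sum_is_i\mathbf e_i=\frac mL\sum_{l=1}^L\psi_{\mathbf s,l}.\tag{3}$$
The coefficients on each side have $\ell^1$ norm $m$, so every $\mathbf s\in\mathcal S$ fails.

**Proposition 1** (Isometry bounds independent of the size of the family). *Let $\mathbf y$ be $2m$-sparse.*

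*(a) If $\lambda=2$, then for any family $\mathcal S$,*
$$(2-\sqrt2-4m/L)\|\mathbf y\|^2\le\|\Psi\mathbf y\|^2\le4\|\mathbf y\|^2 .$$

*(b) If $\lambda=3$, $L=3m$, and the supports of distinct members of $\mathcal S$ share at most $m/7$ indices, then*
$$(2-\sqrt2)\|\mathbf y\|^2\le\|\Psi\mathbf y\|^2\le(2+\sqrt2)\|\mathbf y\|^2 .$$

*Proof.* Write $\mathbf y=(\mathbf u,\mathbf v)$, where $\mathbf u$ holds the coefficients of the $\mathbf e_i$. Put
$$\sigma_{\mathbf s}=\sum_lv_{\mathbf s,l},\qquad \mathbf t=\frac1m\sum_{\mathbf s}\sigma_{\mathbf s}\mathbf s,\qquad V=\sum_{\mathbf s}|\sigma_{\mathbf s}|,\qquad P=\sum_{\mathbf s}\sigma_{\mathbf s}^2 .$$
Expanding gives
$$\|\Psi\mathbf y\|^2=\|\mathbf u+\mathbf t\|^2+\lambda\|\mathbf v\|^2-\lambda P/L .\tag{4}$$
Let $I$ be the support of $\mathbf u$, and write $|I|=\rho m$ with $0\le\rho\le2$. Since $\mathbf v$ has at most $(2-\rho)m$ non-zero entries,
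$$P\le V^2\le(2-\rho)m\|\mathbf v\|^2 .$$
We also have $\|\mathbf t\|^2\le V^2/m$ and $\|\mathbf t\|_\infty\le V/m$. The latter gives
$$\|\mathbf t_I\|^2\le\rho(2-\rho)\|\mathbf v\|^2\le\|\mathbf v\|^2.$$
We will use, for several values of $\omega>0$, the inequality
$$2|\langle\mathbf u,\mathbf t\rangle|\le\omega\|\mathbf u\|^2+\omega^{-1}\|\mathbf t_I\|^2.\tag{5}$$

(a) Taking $\omega=3$ gives
$$\|\mathbf u+\mathbf t\|^2\le4\|\mathbf u\|^2+(2-\rho)(1+\rho/3)\|\mathbf v\|^2\le4\|\mathbf u\|^2+2\|\mathbf v\|^2 .$$
Taking $\omega=\sqrt2-1$ and using $\|\mathbf t\|\ge\|\mathbf t_I\|$ gives
$$\|\mathbf u+\mathbf t\|^2\ge(2-\sqrt2)\|\mathbf u\|^2-\sqrt2\|\mathbf v\|^2 .$$
Insert both bounds in (4), with $0\le P\le2m\|\mathbf v\|^2$.

(b) Put $e=\|\mathbf t\|^2-P/m$, so that (4) reads
$$\|\Psi\mathbf y\|^2=\|\mathbf u\|^2+2\langle\mathbf u,\mathbf t\rangle+e+3\|\mathbf v\|^2 .$$
Separating the terms with $\mathbf s=\mathbf s'$ from the others, the intersection hypothesis yields
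$$|e|\le\frac{V^2-P}{7m},\qquad\|\mathbf t_I\|^2\le\frac{\rho P}m+\frac{V^2-P}{7m}.$$
As $(2+\sqrt2)/7<1/2$, we obtain
$$\|\mathbf t_I\|^2+(1+\sqrt2)|e|\le\max(\rho,\tfrac12)\,V^2/m\le\|\mathbf v\|^2 .$$
Now (5) with $\omega=\sqrt2-1$ and with $\omega=\sqrt2+1$ shows that
$$-(\sqrt2-1)\|\mathbf u\|^2-(\sqrt2+1)\|\mathbf v\|^2\le2\langle\mathbf u,\mathbf t\rangle+e\le(\sqrt2+1)\|\mathbf u\|^2+(\sqrt2-1)\|\mathbf v\|^2,$$
which is the claim. ∎

*Proof of Theorem 1.* Take $n=M$ and $\lambda=2$, and let $\mathcal S$ consist of all patterns in $\mathbb R^M$. Fix a large $L$ and a small $\mu>0$, depending only on $m$ and $\epsilon$.

We first map the dictionary into $\mathbb R^M$. Let $U$ be the linear map that fixes each $\mathbf e_i$ and sends the $\mathbf f_{\mathbf s,l}$ to independent uniform elements of $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, two such elements have an inner product larger than $\mu$ in modulus with probability at most $2e^{-M\mu^2/2}$. There are at most $L(2M)^m$ of them. For large $M$ we can therefore choose $U$ so that all entries of $U^TU-\mathrm{Id}$ have modulus at most $\mu$.

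Each atom of $\Psi$ has $\ell^1$ norm less than $4$. Hence, for $2m$-sparse $\mathbf y$,
$$\big|\|U\Psi\mathbf y\|^2-\|\Psi\mathbf y\|^2\big|\le\mu\|\Psi\mathbf y\|_1^2\le32m\mu\|\mathbf y\|^2 .$$

Next multiply the atoms $U\psi_{\mathbf s,l}$ by $1+\mu$. As $L\to\infty$ and $\mu\to0$, the resulting isometry bounds tend to $2-\sqrt2$ and $4$, uniformly in $M$. Since
$$\frac{4-(2-\sqrt2)}{4+(2-\sqrt2)}=\frac{7+4\sqrt2}{17},$$
a suitable re-scaling $\Phi$ has $\delta_{2m}\le\delta_\star+\epsilon$.

Finally, suppose that $\mathbf y$ is non-zero at every index of a set $T\subset\{1,\dots,M\}$ of size $m$, and let $\mathbf s$ be its sign pattern on $T$. By (3) there is $\mathbf z\in\mathcal N(\Phi)$ with $\mathbf z_T=\mathbf s_T$ and $\|\mathbf z_{T^c}\|_1=m/(1+\mu)$. Subtracting a small positive multiple of $\mathbf z$ strictly decreases $\|\mathbf y\|_1$. ∎

*Proof of Theorem 3.* We use the standard packing by graphs of polynomials, familiar in this field from [6]. Choose $X\subset\mathbb F_q$ with $|X|=m$, and index $n=qm$ coordinates by $X\times\mathbb F_q$. The polynomials of degree at most $\lfloor m/7\rfloor$ have $q^{\lfloor m/7\rfloor+1}$ distinct graphs over $X$, and any two graphs share at most $m/7$ points.

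Let $\mathcal S$ consist of their indicator vectors. By Proposition 1(b), $\Psi/\sqrt2$ has $\delta_{2m}\le1/\sqrt2$. Every member of $\mathcal S$ fails, so equality holds by the theorem of Cai and Zhang. Expressing the atoms in an orthonormal basis of their span gives a matrix with fewer rows than columns. ∎

For $m=1$ and a single pattern, construction (b) is equivalent to
$$\Phi=\sqrt{\frac32}\begin{pmatrix}1/3&1&0&0\\1/3&0&1&0\\1/3&0&0&1\end{pmatrix}.$$
Here $\delta_2=1/\sqrt2$, and the first atom is the average of the other three.

## 3 Recovery with random signs on isolated supports

We now turn to positive results, beginning with a condition on the support alone.

**Definition 1** (Isolated support). For $|T|=m$ and $1\le j\le N$, put
$$\gamma_j=\Phi_T^T\varphi_j,\qquad R_j(T)=\|\gamma_j\|_2^2-\|\gamma_j\|_\infty^2 .$$
We call $T$ *$\eta$-isolated* if $R_j(T)>\eta$ for at most $\eta m$ indices $j$.

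Thus an atom may be strongly correlated with one atom of $T$. Apart from a few exceptions, its remaining correlations with $T$ must have small total energy.

**Theorem 4.** *For every $\delta<\delta_\star$ there are $\eta,c>0$, depending only on $\delta$, such that if $\delta_{2m}\le\delta$ and $T$ is $\eta$-isolated, then at most a proportion $2e^{-cm}$ of the patterns with support $T$ fail.*

If $|\langle\varphi_i,\varphi_j\rangle|\le\sqrt{\eta/m}$ for all $i\ne j$, then every support is $\eta$-isolated. The dictionaries of Theorem 1, built with $L\ge m$ and $\mu\le1/m$, have off-diagonal inner products $O(1/m)$. So $\delta_\star$ is optimal in Theorem 4 as well.

The proof assigns a score to each atom. The lower isometry bound shows that failure requires substantial energy on atoms of high score. The upper bound shows that only $O(m)$ atoms can reach even a slightly lower score. With random signs, the expected energy above the higher level is then small. We postpone the proof until these three steps have been established.

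### 3.1 Normalisation and scores

Set
$$A=1+\sqrt2,\qquad\xi=1+1/\sqrt2,\qquad\kappa_\star=4+2\sqrt2=\frac{1+\delta_\star}{1-\delta_\star},$$
$$\Theta=5+3\sqrt2=\kappa_\star-1+2\xi=2A^2-A .$$
Given $\delta<\delta_\star$, choose $\delta'\in(\delta,\delta_\star)$ so that $\kappa=(1+\delta')/(1-\delta')$ satisfies
$$0<\Delta:=\kappa_\star-\kappa\le1.$$
Throughout Sections 3 and 4 we replace $\Phi$ by $\Phi/\sqrt{1-\delta'}$. This preserves the null space, multiplies each $R_j(T)$ by less than $16$, and gives
$$\|\mathbf y\|^2<\|\Phi\mathbf y\|^2<\kappa\|\mathbf y\|^2\qquad\text{for all non-zero $2m$-sparse }\mathbf y.\tag{6}$$
Since $\kappa<7$, the operator norms of the cross-correlation matrices satisfy
$$\|\Phi_J^T\Phi_{J'}\|\le7\qquad\text{whenever }|J|,|J'|\le2m.\tag{7}$$

On $[1,\kappa]$ define
$$a(x)=\min\Big(\sqrt{\xi/x},\ \frac{A^2}{2x}\Big).$$
This function is positive, bounded by $2$ and $3$-Lipschitz. By Lemma 5 in the Appendix, for $1<x<\kappa$,
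$$xa(x)^2\le\xi,\qquad\big(A^2-2xa(x)\big)^2\Big(1-\frac1x\Big)\le A,\qquad\frac1{x-1}+\frac1{\kappa-x}\ge\frac{2a(x)^2}\xi.\tag{8}$$

Fix a support $T$. Let $H=\Phi_T^T\Phi_T$, whose spectrum lies in $(1,\kappa)$, and let $\lambda_j=\|\varphi_j\|^2\in(1,\kappa)$. For a pattern $\mathbf s$ with support $T$, put
$$\nu=\Phi_T\,a(H)\,\mathbf s_T,\qquad\mathbf b_j=a(H)\gamma_j,\qquad c_j=\langle\varphi_j,\nu\rangle=\langle\mathbf b_j,\mathbf s_T\rangle .$$
Then $\|\nu\|^2\le\xi m$ by (8), and $\|\mathbf b_j\|\le2\|\gamma_j\|\le14$ by (7). For $j\notin T$ let
$$r_j=\lambda_j-1-\gamma_j^T(H-\mathrm{Id})^{-1}\gamma_j\le\lambda_j-1<6 .$$
The *score* of atom $j$ is $r_j+4|c_j|$. Only $c_j$ depends on the signs. Finally, define
$$B(\mathbf s)=\{j\notin T:\ r_j+4|c_j|>\Theta-\Delta/4\},\qquad Z(\mathbf s)=\sum_{j\in B(\mathbf s)}c_j^2 .$$

We also need a relaxed notion of failure. With $\alpha=\Delta/200$, call $\mathbf s$ *critical* if
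$$\langle\mathbf s,\mathbf z\rangle\ge(1-\alpha)\|\mathbf z_{T^c}\|_1\quad\text{for some non-zero }\mathbf z\in\mathcal N(\Phi).$$

### 3.2 Deterministic estimates

The next lemma is Maurey's sampling argument, in the form underlying Oliveira's transfer principle [11, Lemma 5.1]. It takes the place of the polytope decomposition used in [3].

**Lemma 1** (Sampling). *If a symmetric matrix $Q$ defines a quadratic form that is non-negative on $k$-sparse vectors, then for every $\mathbf w$,*
$$(k-1)\,\mathbf w^TQ\mathbf w+\|\mathbf w\|_1\sum_j|w_j|Q_{jj}\ge0 .$$

*Proof.* Assume $\mathbf w\ne0$. Add $k$ independent random vectors, each equal to $\|\mathbf w\|_1\operatorname{sign}(w_j)\mathbf e_j$ with probability $|w_j|/\|\mathbf w\|_1$. The sum is $k$-sparse, and the expected value of the form on it is $k$ times the displayed quantity. ∎

**Proposition 2** (Critical patterns need high scores). *Let $m\ge200/\Delta$ and $|T|=m$.*

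*(a) Every $\mathbf z\in\mathcal N(\Phi)$ with $\|\mathbf z_{T^c}\|_1=m$ satisfies $\|\mathbf z\|\le4\sqrt m$.*

*(b) Every critical pattern with support $T$ satisfies $Z(\mathbf s)\ge2^{-14}\Delta^2m$.*

*Proof.* Define a quadratic form on $\mathbb R^{T^c}$ by
$$\mathbf u^TQ\mathbf u=\min_{\mathbf y\in\mathbb R^T}\Big(\|\Phi_T\mathbf y+\Phi_{T^c}\mathbf u\|^2-\|\mathbf y\|^2-\|\mathbf u\|^2\Big).$$
With $\mathbf g=\Phi_T^T\Phi_{T^c}\mathbf u$, the minimum equals
$$\|\Phi_{T^c}\mathbf u\|^2-\|\mathbf u\|^2-\mathbf g^T(H-\mathrm{Id})^{-1}\mathbf g.$$
Thus $Q_{jj}=r_j$. By (6), the form is non-negative on $m$-sparse vectors.

Let $\mathbf z$ be as in (a), and write $\mathbf h=\mathbf z_T$ and $\mathbf w=\mathbf z_{T^c}$. Since $\Phi_{T^c}\mathbf w=-\Phi_T\mathbf h$,
$$\mathbf w^TQ\mathbf w=-\|\mathbf w\|^2-\mathbf h^TW\mathbf h,\qquad W:=H(H-\mathrm{Id})^{-1}\succeq\mathrm{Id}.$$
Lemma 1 with $k=m$, together with $r_j<6$, gives
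$$\|\mathbf w\|^2+\mathbf h^TW\mathbf h\le\frac m{m-1}\sum_j|w_j|r_j\le\sum_j|w_j|r_j+12.\tag{9}$$
The middle term is at most $12m$, which proves (a).

For (b), take $\mathbf z$ from the definition of a critical pattern. By (6), $\mathbf z_{T^c}\neq0$, so we may normalise $\|\mathbf z_{T^c}\|_1=m$. We have
$$\sum_j|w_j||c_j|\ge-\langle\Phi_{T^c}\mathbf w,\nu\rangle=\mathbf h^THa(H)\mathbf s_T .$$
Put $\mathbf d=(A^2\,\mathrm{Id}-2Ha(H))\mathbf s_T$. Combining the last inequality with (9) and completing the square,
$$\begin{aligned}\sum_j|w_j|(r_j+4|c_j|)&\ge\mathbf h^TW\mathbf h-2\langle\mathbf h,\mathbf d\rangle+2A^2\langle\mathbf h,\mathbf s_T\rangle-12\\&\ge-\mathbf d^TW^{-1}\mathbf d+2A^2(1-\alpha)m-12 .\end{aligned}$$
Since $W^{-1}=\mathrm{Id}-H^{-1}$, the second inequality of (8) gives $\mathbf d^TW^{-1}\mathbf d\le Am$. Moreover $2A^2\alpha\le\Delta/16$ and $12\le\Delta m/16$. Therefore
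$$\sum_j|w_j|(r_j+4|c_j|)\ge(\Theta-\Delta/8)m .$$
On the other hand, $r_j<\Theta-\Delta/4$ for all $j$. By (a), the same sum is thus at most
$$(\Theta-\Delta/4)m+4\sum_{j\in B(\mathbf s)}|w_j||c_j|\le(\Theta-\Delta/4)m+16\sqrt{mZ(\mathbf s)} .$$
Comparing the two bounds proves (b). ∎

**Proposition 3** (Few atoms come close to a high score). *Let $m\ge200/\Delta$. For every pattern $\mathbf s$, the set*
$$D(\mathbf s)=\{j:\ \lambda_j-1+4|c_j|>\Theta-3\Delta/4\}$$
*has at most $112m/\Delta$ elements.*

*Proof.* Suppose that $D=D(\mathbf s)$ is non-empty, and note that $c_j\ne0$ on $D$. Let $v_j=m\operatorname{sign}(c_j)/|D|$ for $j\in D$, and $v_j=0$ otherwise. Lemma 1 with $Q=\kappa\,\mathrm{Id}-\Phi^T\Phi$ and $k=2m$ yields
$$\sum_j|v_j|\lambda_j+(2-1/m)\|\Phi\mathbf v\|^2\le\kappa m+2\kappa m^2/|D|.\tag{10}$$
Because $\|\nu\|^2\le\xi m$,
$$(2-1/m)\|\Phi\mathbf v\|^2\ge4\langle\Phi\mathbf v,\nu\rangle-\frac{4\|\nu\|^2}{2-1/m}\ge4\sum_j|v_j||c_j|-2\xi(m+1).$$
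The left side of (10) is therefore at least
$$(\Theta+1-3\Delta/4)m-2\xi(m+1)=(\kappa+\Delta/4)m-2\xi\ge(\kappa+\Delta/8)m .$$
Hence $\Delta m/8\le14m^2/|D|$. ∎

### 3.3 Averaging over the signs

**Proposition 4** (Critical patterns are a minority on isolated supports). *There are $\eta_0\in(0,1)$ and $m_0$, depending only on $\Delta$, such that if $m\ge m_0$ and $T$ is $\eta_0$-isolated, then at most a quarter of the patterns with support $T$ are critical.*

*Proof.* Let $T$ be $\eta$-isolated and put $\theta=\eta^{1/4}$. Assume that $\theta\le\Delta/64$ and $m>49/\theta^2$, which implies $m\ge200/\Delta$. Let $E=\{j:R_j(T)>\eta\}$, so that $|E|\le\eta m$.

Draw the signs uniformly. We bound $\mathbb EZ$ by dividing the indices $j\notin T$ into three classes. Constants implied by $O(\cdot)$ are absolute.

*Exceptional atoms: $j\in E$.* Since $\mathbb Ec_j^2=\|\mathbf b_j\|^2\le196$, these contribute $O(\eta m)$.

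*Weakly correlated atoms: $j\notin E$ and $\|\gamma_j\|\le\theta$.* Put
$$d=\Delta/16,\qquad\tau_j=(\Theta+1-\lambda_j-\Delta/2)/4 .$$
Then $\tau_j\ge d$, $\tau_j+d\le5/2$ and $2\|\mathbf b_j\|\le4\theta\le d$. The event $j\in B(\mathbf s)$ implies $|c_j|>\tau_j+d$. The event $j\in D(\mathbf s)$ is exactly $|c_j|>\tau_j-d$. Lemma 6 in the Appendix therefore gives
$$\mathbb E\big[c_j^2\,\mathbf 1_{j\in B(\mathbf s)}\big]\le\frac{160\,\theta^2}\Delta\,\mathbb P\big(j\in D(\mathbf s)\big).$$
Sum over $j$ and apply Proposition 3. The whole class contributes $O(\theta^2m/\Delta^2)$, however many atoms it contains.

*Atoms attached to one atom of $T$: $j\notin E$ and $\|\gamma_j\|>\theta$.* Choose $i=i(j)\in T$ where $\gamma_j$ is largest in modulus. Then
$$\langle\varphi_i,\varphi_j\rangle^2\ge\theta^2-\eta\ge\theta^2/2,\qquad\|\gamma_j-\langle\varphi_i,\varphi_j\rangle\mathbf e_i\|\le\sqrt\eta .$$
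For a given $i$, (7) and $m\theta^2>49$ show that fewer than $2m$ indices $j$ satisfy the first inequality. A second application of (7) bounds their number by $98/\theta^2$. The class thus has at most $98m/\theta^2$ members. Those with $i(j)\in E$ number at most $98\eta m/\theta^2$ and contribute $O(\eta m/\theta^2)$.

Suppose now that $i=i(j)\notin E$. The $i$-th entry of $\gamma_i=H\mathbf e_i$ is $\lambda_i>1$. Since $R_i(T)\le\eta<1$, this is its largest entry in modulus, and so
$$\|(H-\lambda_i\mathrm{Id})\mathbf e_i\|\le\sqrt\eta.$$
Expanding $\mathbf e_i$ in eigenvectors of $H$ and using the Lipschitz bound on $a$ gives
$$\|(a(H)-a(\lambda_i)\mathrm{Id})\mathbf e_i\|\le3\sqrt\eta.$$
Consequently $\mathbf b_j$ lies within $7\cdot3\sqrt\eta+2\sqrt\eta=23\sqrt\eta$ of a multiple of $\mathbf e_i$. Writing $c_j'=c_j-(\mathbf b_j)_is_i$, we obtain
$$|c_j|\le\|\mathbf b_j\|+|c_j'|,\qquad\mathbb E(c_j')^2\le529\eta.\tag{11}$$

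The upper bound in (6), applied on $T\cup\{j\}$, gives the Schur complement inequality
$$\lambda_j+\gamma_j^T(\kappa\,\mathrm{Id}-H)^{-1}\gamma_j\le\kappa.$$
With the third inequality of (8), this implies $r_j\le\kappa-1-2\|\mathbf b_j\|^2/\xi$. Hence
$$r_j+4\|\mathbf b_j\|\le\kappa-1+2\xi=\Theta-\Delta .$$
By (11), the event $j\in B(\mathbf s)$ therefore forces $|c_j'|>\Delta/8$. On that event,
$$|c_j|\le14+|c_j'|\le113|c_j'|/\Delta.$$
Each such atom contributes $O(\eta/\Delta^2)$, and the class contributes $O(\eta m/(\theta^2\Delta^2))$.

Adding the three bounds gives $\mathbb EZ=O(\sqrt\eta\,m/\Delta^2)$. By Proposition 2(b) and Markov's inequality, $\mathbf s$ is critical with probability $O(\sqrt\eta/\Delta^4)$. This is at most $1/4$ for a sufficiently small $\eta=\eta_0$. ∎

The margin $\alpha$ now converts a constant probability into an exponentially small one. Given disjoint non-empty index sets $\Omega_1,\dots,\Omega_m$, a *block-random pattern* is obtained by choosing a uniform index and a uniform sign in each block, all independently.

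**Lemma 2** (Amplification). *Let $m\ge200/\Delta$ and $\beta=(\alpha/12)^2$. If a block-random pattern is critical with probability at most $1/2$, then it fails with probability at most $e^{-\beta^2m/2}$.*

*Proof.* We may assume that some pattern of the model fails. Let $f(\mathbf s)$ be the least number of blocks in which $\mathbf s$ must be changed to obtain such a pattern.

Suppose that $f(\mathbf s)\le\beta m$, and let $\mathbf s'$ be a nearest failing pattern, with support $T'$. By (2) and Proposition 2(a), there is $\mathbf z\in\mathcal N(\Phi)$ with
$$\langle\mathbf s',\mathbf z\rangle\ge\|\mathbf z_{(T')^c}\|_1=m,\qquad\|\mathbf z\|\le4\sqrt m.$$
Since $\|\mathbf s-\mathbf s'\|\le2\sqrt{\beta m}$ and $|T'\setminus T|\le\beta m$,
$$\langle\mathbf s,\mathbf z\rangle\ge(1-8\sqrt\beta)m,\qquad\|\mathbf z_{T^c}\|_1\le(1+4\sqrt\beta)m .$$
As $\alpha=12\sqrt\beta$, the pattern $\mathbf s$ is critical. It follows that $\mathbb P(f>\beta m)\ge1/2$, and so $\mathbb Ef\ge\beta m/2$.

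McDiarmid's inequality [10] states that a function $f$ of $m$ independent variables, which changes by at most $1$ when one variable changes, satisfies $\mathbb P(f\le\mathbb Ef-u)\le e^{-2u^2/m}$. Taking $u=\mathbb Ef$ bounds $\mathbb P(f=0)$ as claimed. ∎

*Proof of Theorem 4.* Take $\eta=\eta_0/16$, so that $T$ is $\eta_0$-isolated after normalisation. For $m\ge m_0$, apply Proposition 4 and then Lemma 2, with the singletons of $T$ as blocks. The remaining values of $m$ are covered by decreasing $c$ until $2e^{-cm_0}\ge1$. ∎

## 4 Isolation of random supports

It remains to remove the isolation hypothesis when the support is random. The first step holds for every support.

**Lemma 3** (Few atoms correlate with a given set). *For each $\eta\in(0,1)$ there is $K(\eta)$ such that, if $m\ge61/\eta$ and $|J|\le m$, at most $K(\eta)m$ indices $j$ satisfy $\|\Phi_J^T\varphi_j\|^2>\eta$.*

*Proof.* Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^J$, and consider the events
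$$\mathcal E_j=\{\|\mathbf g\|^2\le4m\ \text{ and }\ |\langle\varphi_j,\Phi_J\mathbf g\rangle|>10\}.$$
By (7), fewer than $2m$ of them can hold simultaneously, because $2m\cdot100>49\cdot4m$. Thus $\sum_j\mathbb P(\mathcal E_j)\le2m$.

If $\|\Phi_J^T\varphi_j\|^2>\eta$, decompose $\mathbf g$ into its coordinate $g_0$ along $\Phi_J^T\varphi_j$ and an independent orthogonal part $\mathbf g^\perp$. The event $\mathcal E_j$ holds whenever
$$10<\sqrt\eta\,|g_0|\le11\quad\text{and}\quad\|\mathbf g^\perp\|^2\le2m.$$
The second condition has probability at least $1/2$ by Markov's inequality. We may therefore take $K(\eta)=4/\mathbb P(10<\sqrt\eta\,|g_0|\le11)$. ∎

**Proposition 5** (Random supports are isolated). *For each $\eta\in(0,1)$ there are integers $n$ and $m_1$, depending only on $\eta$, with the following property. If $m\ge m_1$ and the disjoint blocks $\Omega_1,\dots,\Omega_m$ all have size $n$, then the support of a block-random pattern is $\eta$-isolated with probability at least $3/4$.*

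*Proof.* Let $i_k$ be the index chosen in $\Omega_k$, and put
$$Y_{kj}=\langle\varphi_{i_k},\varphi_j\rangle^2,\qquad S_j=\sum_{k=1}^mY_{kj}=\|\gamma_j\|^2,\qquad v_j=\mathbb ES_j .$$
Fix $\zeta\in(0,1/4)$, to be chosen below. Take $n\ge49K(\zeta)/\zeta$ and $m_1\ge61/\min(\zeta,\eta)$.

We first show that few of the means $v_j$ are large. For any $J$ with $|J|\le m$, Lemma 3 and (7) give
$$\sum_{j\in J}v_j=\frac1n\sum_{i\in\Omega_1\cup\dots\cup\Omega_m}\|\Phi_J^T\varphi_i\|^2\le\zeta m+\frac{49K(\zeta)m}n\le2\zeta m .$$
Since $\sqrt\zeta>2\zeta$, the set $\{j:v_j>\sqrt\zeta\}$ cannot contain $m$ elements. Taking it as $J$ then shows that it has at most $2\sqrt\zeta\,m$ elements.

For the other indices we use a size-biasing argument. If $R_j(T)>\eta$, then $S_j>\eta$ and $S_j-Y_{kj}>\eta$ for every $k$. Hence
$$\eta\,\mathbf 1_{R_j(T)>\eta}\le\sum_kY_{kj}\,\mathbf 1_{S_j-Y_{kj}>\eta}.$$
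The variables $Y_{kj}$ and $S_j-Y_{kj}$ are independent, and $S_j-Y_{kj}\le S_j$. Taking expectations,
$$\eta\,\mathbb P(R_j(T)>\eta)\le v_j\,\mathbb P(S_j>\eta).$$
Lemma 3, applied to each realisation of $T$, gives $\sum_j\mathbb P(S_j>\eta)\le K(\eta)m$. Altogether,
$$\mathbb E\,\#\{j:R_j(T)>\eta\}\le\sqrt\zeta\,\big(2+K(\eta)/\eta\big)m .$$
Choose $\zeta$ so that this is at most $\eta m/4$, and apply Markov's inequality. ∎

*Proof of Theorem 2.* Take $\eta_0,m_0$ from Proposition 4, and $n,m_1$ from Proposition 5 with $\eta=\eta_0$. Set $C=n$ and suppose that $m\ge\max(m_0,m_1)$.

For any disjoint blocks $\Omega_1,\dots,\Omega_m\subset\Omega$ of size $n$, the two propositions show that a block-random pattern is critical with probability at most $1/4+1/4$. By Lemma 2 it fails with probability at most $e^{-\beta^2m/2}$.

Now choose the blocks uniformly at random in $\Omega$. By symmetry, the resulting pattern is uniform among those supported in $\Omega$, and the bound is preserved by averaging. Smaller values of $m$ are again covered by decreasing $c$. ∎

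## 5 Discussion

The constant $\delta_{2m}$ has two distinct thresholds for $\ell^1$ minimisation.

| RIC | Patterns supported in an arbitrary set of at least $Cm$ atoms |
|---|---|
| $\delta_{2m}<1/\sqrt2$ | None fails [3]. |
| $1/\sqrt2\le\delta_{2m}\le\delta<\delta_\star$ | Many can fail (Theorem 3), but their proportion is at most $2e^{-cm}$ (Theorem 2). |
| $\delta_{2m}\le\delta_\star+\epsilon$ | All can fail (Theorem 1). |

The failures found in [5] are therefore necessarily exceptional near $1/\sqrt2$. Yet passing from the worst pattern to a typical one gains only a limited amount. The admissible ratio $(1+\delta_{2m})/(1-\delta_{2m})$ increases by exactly one, from $3+2\sqrt2$ to $4+2\sqrt2$.

The results have some limitations. They concern real dictionaries, noiseless data, $p=1$ and the order $2m$. We have not settled the endpoint $\delta=\delta_\star$. The constants in Theorem 2 are effective but far from practical values. The dictionaries of Theorem 1 are very redundant, with $N$ of order $M^m$ for fixed $m$ and $\epsilon$. Thus $\delta_\star$ is optimal for statements covering every large set $\Omega$, and we do not claim that it is optimal when $\Omega$ must be the entire dictionary.

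Two questions seem natural. The first is whether Theorem 4 holds for every support, without the isolation hypothesis. The second is to find the analogue of $\delta_\star$ for $\ell^p$ minimisation with $p<1$, where recovery also depends on the magnitudes of the coefficients.

## Appendix

**Lemma 5.** *The three inequalities (8) hold for $1<x<\kappa$.*

*Proof.* The first follows from the definition of $a$.

For the second, put $x=u^2$, so that $A^2-2xa(x)=(A^2-2\sqrt\xi\,u)_+$. On the interval $1<u<A^2/(2\sqrt\xi)$, the function
$$F(u)=(A^2-2\sqrt\xi\,u)^2(1-u^{-2})$$
has the decreasing logarithmic derivative
$$-\frac{4\sqrt\xi}{A^2-2\sqrt\xi\,u}+\frac2{u^3-u}.$$
This vanishes at $u=\sqrt\xi$, because $A^2-2\xi=A$ and $2\xi/A=1/(\xi-1)=\sqrt2$. Hence $F\le F(\sqrt\xi)=A^2(1-1/\xi)=A$.

For the third, it suffices to prove $1/(x-1)+1/(\kappa-x)\ge2/x$. This is equivalent to $2x^2-(\kappa+3)x+2\kappa\ge0$, and the discriminant $(\kappa-1)(\kappa-9)$ of this quadratic is negative. ∎

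The last lemma is an instance of Stein's identity for sums of independent variables (compare the zero bias transformation [8]).

**Lemma 6.** *Let $X=\sum_ib_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. If $d>0$ and $\tau\ge d\ge2\|\mathbf b\|$, then*
$$\mathbb E\big[X^2\mathbf 1_{|X|>\tau+d}\big]\le\frac{\tau+d}d\,\|\mathbf b\|^2\,\mathbb P(|X|>\tau-d).$$

*Proof.* Let $X_i=X-b_i\varepsilon_i$. Averaging over $\varepsilon_i$ gives
$$\begin{aligned}\mathbb E[b_i\varepsilon_i(X-\tau)_+]&=\frac{|b_i|}2\,\mathbb E\big[(X_i+|b_i|-\tau)_+-(X_i-|b_i|-\tau)_+\big]\\&\le b_i^2\,\mathbb P(X_i+|b_i|>\tau)\le b_i^2\,\mathbb P(X>\tau-d).\end{aligned}$$
Summing over $i$,
$$\mathbb E[X(X-\tau)_+]\le\|\mathbf b\|^2\,\mathbb P(X>\tau-d).$$
The variable $X(X-\tau)_+$ is non-negative, and it is at least $X^2d/(\tau+d)$ when $X>\tau+d$. The symmetry of $X$ completes the proof. ∎
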